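# Exact Asymptotic Analysis of Quantum Privacy Amplification with Full-Rank Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security exponent of privacy amplification against quantum side information is known, under relative entropy and purified distance, when the extraction rate is at least a critical value. In this paper, we determine the insecurity itself up to a factor $1+o(1)$. We consider finite-dimensional i.i.d. sources for which the adversary's conditional states have a common support and are not all equal. The range of rates starts at a source-dependent threshold strictly below the critical rate and ends at the conditional entropy. In this range, the minimum insecurity over all hash functions is asymptotically equal to the average insecurity of every two-universal family. Both are given by an explicit expression in $n$ copies of the source, with no optimization. As a consequence, Hayashi's exponent remains exact for these sources on an interval below the critical rate. Lastly, we obtain single-letter prefactors on that interval, and above the critical rate in the commuting non-lattice case.

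## I. Introduction

Privacy amplification is a basic step in quantum cryptography [1], [2]. It turns a random variable $X$, about which an adversary holds quantum information $E$, into an almost uniform secret key. For i.i.d. sources, every rate $R$ below the conditional entropy $H(X|E)$ is achievable [2], [3]. Hayashi [4] bounded the speed at which the insecurity decays under two-universal hashing. Li, Yao and Hayashi [5] derived a converse for arbitrary hash functions from their exponent for smoothing the max-relative entropy. The two bounds give the exact security exponent, in relative entropy and in purified distance, for $R\ge R_{\rm critical}$. The case of lower rates was left open in [5].

Several refinements have appeared since. The works [6], [7] sharpened the one-shot achievability bound, and [8] extended the smoothing exponent to von Neumann algebras. The exponent of random binning was determined under Rényi divergences of order at least two in [9], and under trace distance in [10]. The work [11] characterized the trace-distance error of strongly 4-universal families up to a constant factor. However, the converses for error exponents in [9]–[11] concern particular ensembles. They do not tell how much can be gained by designing the hash function for the source.

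In this paper, we show that the gain is only a factor $1+o(1)$ under the two security measures of [5]. We assume that the adversary's conditional states have a common support and are not all equal. There is then a rate $R_*<R_{\rm critical}$ such that, for $R_*<R<H(X|E)$, the optimal insecurity and the average insecurity of any two-universal family are asymptotically equal to the same explicit quantity (cf. Theorem 1). For these sources, this strengthens the exponent theorem of [5] in both precision and range.

In particular, the security exponent is $H_2(X|E)-R$ in relative entropy for $R_*<R<R_{\rm critical}$ (cf. Theorem 2). A similar phenomenon for the exponent of certain binary symmetric channels was found by Barg and McGregor [12]. On the same interval we compute the prefactor. It is constant if the conditional states commute with their average, and of order $n^{-1/2}$ otherwise (cf. Theorem 3).

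The main step is a new converse. The insecurity is caused by a rare, heavy part of the source, and a well-designed hash function might offset this part by depleting the remaining, light part around it. We rule this out using signed combinations of channels that replace some of the adversary's systems by their average state. Such channels were used for other converses in [13], [14]. We also borrow from Boolean analysis the principle that small sets have little low-degree weight [15], and our use of polynomials with sign constraints is in the spirit of Delsarte [16]. The achievability proof refines the operator concavity argument of [4].

The paper proceeds as follows. Section II contains notation and properties of divergences. Section III states and proves the main result. Section IV evaluates the prefactors, and Section V lists open questions. A lemma on polynomials is proved in the Appendix.

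## II. Notation and preliminaries

### A. Basic notation

All systems are finite dimensional, and logarithms are natural. We write $a_n\sim b_n$ if $a_n/b_n\to1$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm. For Hermitian operators, $\{A>B\}$ is the projection onto the positive eigenspaces of $A-B$, and $A=A_+-A_-$ is the Jordan decomposition. A *test* is an operator $0\le T\le1$. The purified distance of two states is $P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$.

Let $v(S)$ be the number of distinct eigenvalues of $S$, and let $\mathcal E_S$ be the associated pinching map. Then $A\le v(S)\mathcal E_S(A)$ for $A\ge0$, and $v(S^{\otimes n})$ grows polynomially in $n$. We refer to [17] for these and other standard facts.

Operators involving a classical register are always block diagonal in that register. For $B=\sum_x|x\rangle\langle x|\otimes B_x$ and $f:\mathcal X\to\mathcal Z$, put
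$$B^f:=\sum_z|z\rangle\langle z|\otimes\sum_{x\in f^{-1}(z)}B_x .$$
We call the values $z$ *bins*. A random function $F$ is *two-universal* if $\Pr\{F(x)=F(x')\}\le1/|\mathcal Z|$ whenever $x\ne x'$.

### B. Entropies and information divergences

For $A\ge0$, $S>0$ and $t\ge0$, let
$$D(A\|S)=\operatorname{Tr}A(\ln A-\ln S),\qquad Q_{1+t}(A\|S)=\big\|S^{-\frac t{2(1+t)}}AS^{-\frac t{2(1+t)}}\big\|_{1+t}^{1+t},$$
and $D_{\max}(A\|S)=\inf\{\lambda:A\le e^\lambda S\}$. As a function of $A$, $Q_{1+t}$ is monotone and convex, and its $(1+t)$-th root is subadditive. It does not increase under $\mathcal E_S$, or under compression by a projection commuting with $S$.

**Proposition 1** (Mosonyi and Ogawa [18]). *Let $\rho$ be a state and $\sigma>0$. The function $t\mapsto\ln Q_{1+t}(\rho\|\sigma)$ is convex on $[0,\infty)$, and its derivative runs from $D(\rho\|\sigma)$ to $D_{\max}(\rho\|\sigma)$. For $r$ strictly between these two values,*
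$$\lim_{n\to\infty}\frac1n\ln\operatorname{Tr}\rho^{\otimes n}\{\rho^{\otimes n}>e^{nr}\sigma^{\otimes n}\}=\inf_{t\ge0}\{\ln Q_{1+t}(\rho\|\sigma)-tr\}.$$

Let $\rho_{XE}=\sum_xp_x|x\rangle\langle x|\otimes\rho_E^x$ be a classical-quantum (CQ) state with all $p_x>0$. We restrict $E$ to the support of $\rho_E$. The sandwiched Rényi conditional entropy is defined through
$$\psi(t):=\ln Q_{1+t}(\rho_{XE}\|1_X\otimes\rho_E)=-tH_{1+t}(X|E).$$
Following [5], we put $\hat R(t)=-\psi'(t)$ and $R_{\rm critical}=\hat R(1)$. Note that $\hat R(0)=H(X|E)$. The bounds of [4] and [5] on the relative entropy exponent are, respectively,
$$E_l(R)=\max_{0\le t\le1}\{-\psi(t)-tR\},\qquad E_u(R)=\sup_{t\ge0}\{-\psi(t)-tR\}.$$

We treat the two security measures together by means of
$$\Lambda_D(A\|S)=D(A\|S)-\operatorname{Tr}A+\operatorname{Tr}S,\qquad \Lambda_P(A\|S)=\operatorname{Tr}A+\operatorname{Tr}S-2\|\sqrt A\sqrt S\|_1 .$$
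A symbol without the label $D$ or $P$ stands for either version. Both divergences are nonnegative, homogeneous, convex in $A$, additive over blocks, and nonincreasing under measurements. Measuring so as to attain the fidelity shows that $\Lambda_P\le\Lambda_D$. For states,
$$\Lambda_D=D,\qquad P^2=\Lambda_P(1-\Lambda_P/4).\tag{1}$$

The gradients with respect to $A>0$ are
$$\nabla_D(A)=\ln A-\ln S,\qquad\nabla_P(A)=1-S^{1/2}(S^{1/2}AS^{1/2})^{-1/2}S^{1/2}.$$
Both vanish at $A=S$. Both are monotone and concave in the operator order, since $\ln x$ and $-x^{-1/2}$ are. For $B\ge0$ we define
$$\Phi(B):=\Lambda(S+B\|S)=\int_0^1\operatorname{Tr}B\,\nabla(S+uB)\,du.\tag{2}$$

**Proposition 2.** *Let $S>0$ and $A,B,B'\ge0$.*

*(i) $\Phi(B+B')\ge\Phi(B)+\Phi(B')$. In particular, $\Phi$ is monotone.*

*(ii) $\Phi(cB)\le c^2\Phi(B)$ for $c\ge1$, and $\sqrt\Phi$ is subadditive.*

*(iii) For every nonzero test $T$ and every $t\in(0,1]$,*
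$$\frac{(\operatorname{Tr}TB)^2}{4\operatorname{Tr}T(S+B)}\le\Phi(B)\le\operatorname{Tr}B\,\nabla_D(S+B)\le\frac{v(S)}tQ_{1+t}(B\|S).$$

*(iv) There are tests $T_u$ with $\nabla(S+B)=\int_0^\infty T_u\,du$ and*
$$\operatorname{Tr}ST_u\le\min\{\operatorname{Tr}B/u,\ 4\Phi(B)/u^2\}.$$
*If $S$ and $B$ are block diagonal, the $T_u$ are formed block by block and vanish on blocks where $B$ vanishes.*

*(v) For every Hermitian $G$,*
$$\operatorname{Tr}G(S-A)\le2\sqrt{\Lambda_P(A\|S)\operatorname{Tr}SG^2}+\|G_-\|\,\Lambda_P(A\|S).$$
*In particular, every test $T$ satisfies*
$$\operatorname{Tr}TA\le2\operatorname{Tr}TS+2\Lambda_P(A\|S).\tag{3}$$

*Proof.* (i) By monotonicity of $\nabla$,
$$\Phi(B+B')-\Phi(B)=\int_0^1\operatorname{Tr}B'\,\nabla(S+B+uB')\,du\ge\Phi(B').$$

(ii) Concavity gives $\nabla(S+cuB)\le c\nabla(S+uB)$, so the first claim follows from (2). Convexity of $\Phi$ then gives $\Phi(B+B')\le\Phi(B)/\lambda+\Phi(B')/(1-\lambda)$ for $0<\lambda<1$. Optimizing over $\lambda$ proves the second claim.

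(iii) Put $p=\operatorname{Tr}TB$ and $q=\operatorname{Tr}TS$. The measurement $\{T,1-T\}$ gives
$$\Phi_P(B)\ge(\sqrt{p+q}-\sqrt q)^2\ge\frac{p^2}{4(p+q)}.$$
The middle inequality follows from $\Phi\le\Phi_D$ and (2). For the last one, pinching gives
$$\nabla_D(S+B)\le\ln\big(1+v(S)\mathcal E_S(B)S^{-1}\big)\le t^{-1}\big(v(S)\mathcal E_S(B)S^{-1}\big)^t.$$
The trace of the right side against $B$ is $t^{-1}v(S)^tQ_{1+t}(\mathcal E_S(B)\|S)$.

(iv) Frenkel's formula [19] states that
$$\Lambda_D(A\|S)=\int_1^\infty\big(y^{-1}\operatorname{Tr}(A-yS)_++y^{-2}\operatorname{Tr}(S-yA)_+\big)\,dy.$$
Hence $\Phi_D(B)=\int_0^\infty(1+u)^{-1}\operatorname{Tr}(B-uS)_+\,du$. The operator $B-uS$ is invertible for all but finitely many $u$. Differentiating in positive directions therefore gives the representation with $T_u=\{B>uS\}/(1+u)$, a form of the operator layer cake formula [20], [6]. Both bounds follow from $\operatorname{Tr}B\{B>uS\}\ge u\operatorname{Tr}S\{B>uS\}$, the second with the help of (iii).

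For $\Lambda_P$, let $V=S^{-1/2}(S^{1/2}(S+B)S^{1/2})^{1/2}S^{-1/2}\ge1$. Since $VSV=S+B$, we have $\operatorname{Tr}B=\operatorname{Tr}S(V^2-1)$ and $\Phi_P(B)=\operatorname{Tr}S(V-1)^2$. The gradient is $1-V^{-1}$. Take $T_u=\{1-V^{-1}>u\}$. Then $uT_u\le V^2-1$ and $u^2T_u\le(V-1)^2$, which gives both bounds.

(v) By polar decomposition, $A=(\sqrt S+W)(\sqrt S+W)^*$ for some $W$ with $\|W\|_2^2=\Lambda_P(A\|S)$. Thus
$$\operatorname{Tr}G(S-A)=-2\operatorname{Re}\operatorname{Tr}\sqrt S\,GW-\operatorname{Tr}GWW^*,$$
and we apply the Cauchy–Schwarz inequality. Taking $G=-T$ gives (3). ∎

## III. Exact asymptotics of privacy amplification against quantum adversaries

We write $\omega=\rho_E$, $\omega_n=\omega^{\otimes n}$ and $\rho_n=\rho_{XE}^{\otimes n}$. A hash function $f:\mathcal X^n\to\mathcal Z_n=\{1,\dots,M_n\}$ produces the state $\rho_n^f$. From now on,
$$S=\omega_n/M_n,$$
tensored with the identity on whichever classical register is present. On $Z_nE^n$, the operator $S$ is the ideal state, and the insecurity is $D(\rho_n^f\|S)$ or $P(\rho_n^f,S)$. On $X^nE^n$, we define
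$$\Phi_n:=\Phi(\rho_n)=\Lambda\Big(\rho_{XE}^{\otimes n}+\frac{1_{X^n}\otimes\rho_E^{\otimes n}}{M_n}\,\Big\|\,\frac{1_{X^n}\otimes\rho_E^{\otimes n}}{M_n}\Big),\tag{4}$$
and denote its two versions by $\Phi_n^D$ and $\Phi_n^P$.

### A. Main results

**Definition 1.** A CQ state is *regular* if the states $\rho_E^x$ have the same support and are not all equal.

**Theorem 1.** *For every regular CQ state there is $R_*<R_{\rm critical}$ with the following property. Let $R_*<R<H(X|E)$ and $\frac1n\ln M_n\to R$. Let $F_n:\mathcal X^n\to\mathcal Z_n$ be any two-universal random hash functions. Then*
$$\min_fD(\rho_n^f\|S)\ \sim\ \mathbb E\,D(\rho_n^{F_n}\|S)\ \sim\ \Phi_n^D,$$
$$\min_fP^2(\rho_n^f,S)\ \sim\ \mathbb E\,P^2(\rho_n^{F_n},S)\ \sim\ \Phi_n^P,$$
*where the minima are over all functions from $\mathcal X^n$ to $\mathcal Z_n$. Moreover, both $\Phi_n^D$ and $\Phi_n^P$ are $e^{-nE_l(R)+o(n)}$.*

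For $R<R_{\rm critical}$, the concave function $-\psi(t)-tR$ has positive derivative at $t=1$. Theorem 1 therefore gives a partial answer to the low-rate question of [5].

**Theorem 2.** *For a regular CQ state, $R_*<R<R_{\rm critical}$ and $\frac1n\ln M_n\to R$,*
$$\lim_{n\to\infty}\frac{-1}n\ln\min_fD(\rho_n^f\|S)=\lim_{n\to\infty}\frac{-2}n\ln\min_fP(\rho_n^f,S)=H_2(X|E)-R<E_u(R).$$

**Remark 1.** In Theorem 1, the ratio of the insecurity of $F_n$ to the minimum is at least one, and its mean tends to one. By Markov's inequality it tends to one in probability. So almost every member of a two-universal family is asymptotically optimal.

**Remark 2.** Some assumption on the source is necessary. If $X$ is uniform and independent of $E$, and $M_n$ divides $|\mathcal X|^n$, the minimum insecurity is zero.

### B. Decomposition of the source

We prepare the proof with three lemmas. A real polynomial $\chi(y)=\sum_{J\subseteq\{1,\dots,n\}}c_J\prod_{j\in J}y_j$ is called *multi-affine*. We put $\|\chi\|_*=\sum_J2^{|J|}|c_J|$ and $\bar y=\frac1n\sum_jy_j$.

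**Lemma 1.** *Let $b\ge1$ and $0<\kappa<1$. There are $a\in(0,\frac12]$, $u_0\in(0,2^{-1/a}]$ and $\gamma_0>0$ such that, whenever $e^{-\gamma_0n}\le u\le u_0$, some multi-affine $\chi$ in $n$ variables satisfies:*

*(i) $0\le\chi\le1$ on $[-1,b]^n$;*

*(ii) $\chi(y)\le u^a$ if $y\in[-1,b]^n$ and $\bar y\le-\kappa$;*

*(iii) $\chi(0)\ge1-u^2$ and $\|\chi\|_*\le u^{-1/2}$.*

The proof is in the Appendix.

We turn polynomials into maps on $E^n$. Let $\mathcal R_j$ replace the $j$-th copy of $E$ by $\omega$, and define
$$\mathcal N_\chi=\chi(\mathcal R_1-\mathrm{id},\dots,\mathcal R_n-\mathrm{id}).$$
This map preserves Hermiticity and commutes with hashing. It satisfies $\mathcal N_\chi(\omega_n)=\chi(0)\omega_n$, and its adjoint satisfies $\|\mathcal N_\chi^*(T)\|\le\|\chi\|_*$ for every test $T$.

By regularity, we can define
$$Y=\sum_x|x\rangle\langle x|\otimes\big((\rho_E^x)^{-1/2}\,\omega\,(\rho_E^x)^{-1/2}-1\big).$$
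Its spectrum lies in $[-1,b]$ for some $b\ge1$. Let $Y_j$ be $Y$ acting on the $j$-th copy, and let $\bar Y=\frac1n\sum_jY_j$. Since $\sqrt{\rho_{XE}}\,Y\sqrt{\rho_{XE}}=\rho_X\otimes\omega-\rho_{XE}$, every multi-affine $\chi$ satisfies
$$\mathcal N_\chi(\rho_n)=\sqrt{\rho_n}\,\chi(Y_1,\dots,Y_n)\sqrt{\rho_n}.\tag{5}$$
The $Y_j$ commute, so pointwise bounds on $\chi$ give operator bounds on $\mathcal N_\chi(\rho_n)$.

The same polynomial gives the eigenvalues of the adjoint. Let $d=\dim E$. Choose an orthonormal basis $e_0=1,e_1,\dots,e_{d^2-1}$ of the operators on $E$ for the inner product $\operatorname{Tr}\omega G^*G'$. The products $e_I=e_{i_1}\otimes\dots\otimes e_{i_n}$ are orthonormal for $\operatorname{Tr}\omega_nG^*G'$, and
$$\mathcal N_\chi^*(e_I)=\chi(y^I)\,e_I,\tag{6}$$
where $y^I_j=0$ if $i_j=0$ and $y^I_j=-1$ otherwise. The *degree* $|I|$ is the number of nonzero indices. Put $b_1=\max_i\|\omega^{1/2}e_i^*\omega^{-1/2}\|\ge1$.

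Next we fix the constants. If $R\le R_{\rm critical}$, let $s=1$. Otherwise choose $s\in(0,1)$ with $\hat R(s)=R$. In both cases $R\le\hat R(s)$ and $E_l:=E_l(R)=-\psi(s)-sR$. Define
$$\tau_{XE}=e^{-\psi(s)}\big(\omega^{-\frac s{2(1+s)}}\rho_{XE}\,\omega^{-\frac s{2(1+s)}}\big)^{1+s},\qquad\psi_x(t)=\ln Q_{1+t}(\rho_E^x\|\omega).$$
Then $\tau_{XE}$ is a state with marginal $\tau_X(x)=p_x^{1+s}e^{\psi_x(s)-\psi(s)}$. Put
$$\beta=\frac15\sum_x\tau_X(x)\big(s\psi_x'(s)-\psi_x(s)\big),\qquad\zeta=1-e^{-\psi(s)}\sum_xp_x^{1+s}.$$

Both numbers are positive. For $\zeta$, this follows from $\psi_x(s)\ge sD(\rho_E^x\|\omega)$ and regularity. Each term of $\beta$ is nonnegative by convexity. If a term vanishes, $\psi_x$ is linear on $[0,s]$, and hence on $[0,\infty)$ by analyticity. Then $D(\rho_E^x\|\omega)=D_{\max}(\rho_E^x\|\omega)=:\lambda$. The operator $\ln(e^\lambda\omega)-\ln\rho_E^x\ge0$ thus has zero expectation in $\rho_E^x>0$, which forces $\rho_E^x=\omega$. By regularity, this cannot happen for every $x$.

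Differentiating $e^{\psi(t)}=\sum_xp_x^{1+t}e^{\psi_x(t)}$ gives
$$E_l\ge s\psi'(s)-\psi(s)=D(\tau_X\|p)+5\beta.\tag{7}$$
In particular, the analytic convex function $\psi$ is not linear, so it is strictly convex.

With $h$ the binary entropy, choose $\kappa>0$ such that
$$\kappa\le\zeta/4,\qquad h(\kappa)+2\kappa\ln(db_1)\le\beta/2.\tag{8}$$
Take $a,u_0,\gamma_0$ from Lemma 1, and set $\gamma=\min\{\gamma_0,\beta/2\}$. These constants depend only on the source and on $s$. We define $R_*=R_{\rm critical}-\gamma/2$, using the value of $\gamma$ for $s=1$. Every rate in Theorem 1 then satisfies
$$R>\hat R(s)-\gamma/2.\tag{9}$$

The *light* and *heavy* parts of the source are
$$L=\sqrt{\rho_n}\,\{\bar Y>-\kappa\}\sqrt{\rho_n},\qquad B=\rho_n-L .$$
Both are positive semidefinite. We abbreviate $Q_{1+t}(\cdot\|S)$ to $Q_{1+t}(\cdot)$, so that $Q_{1+s}(\rho_n)=e^{-nE_l+o(n)}$. A sequence of operators $N\ge0$ on $X^nE^n$ is called *negligible* if
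$$\limsup_{n\to\infty}\tfrac1n\ln Q_{1+s}(N)<-E_l .$$
Negligibility is preserved by finite sums, by polynomial factors, and by passing to smaller positive operators.

**Lemma 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) $\Phi_n=e^{-nE_l+o(n)}$, and $\Phi(N)=o(\Phi_n)$ for negligible $N$.*

*(ii) $L$ is negligible.*

*(iii) For large $n$ there are a spectral projection $\Pi$ of $\omega_n$, an operator $0\le C_0\le\Pi B\Pi$, and a negligible $N$ such that*
$$\operatorname{Tr}C_0\le e^{-n(E_l-3\gamma/4)},\qquad\rho_n\le(1+\tfrac1n)C_0+N.$$

*(iv) If $\mathcal A\subseteq\mathcal X^n$ satisfies $p^{\otimes n}(\mathcal A)\le4e^{-n(E_l-3\beta)}$, the restriction of $\rho_n$ to the blocks in $\mathcal A$ is negligible.*

*Proof.* (i) The upper bound follows from Proposition 2(iii). For the lower bound, take $T=\{\rho_n>e^{-n\hat R(s)}1\otimes\omega_n\}$. By Proposition 1 and the definition of $T$,
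$$\operatorname{Tr}T\rho_n=e^{n(\psi(s)+s\hat R(s))+o(n)},\qquad\operatorname{Tr}TS\le e^{n(\hat R(s)-R)+o(n)}\operatorname{Tr}T\rho_n .$$
Proposition 2(iii) gives $\frac1n\ln\Phi_n\ge-E_l-(1-s)(\hat R(s)-R)-o(1)$. The middle term is zero by the choice of $s$. The claim about $N$ now follows from Proposition 2(iii).

(ii) Let $0<\epsilon\le\frac12$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-\frac12$,
$$\{\bar Y>-\kappa\}\le e^{n(\epsilon\kappa+\epsilon^2b^2)}\prod_j(1+\epsilon Y_j).$$
Thus $L\le e^{n(\epsilon\kappa+\epsilon^2b^2)}\big((1-\epsilon)\rho_{XE}+\epsilon\rho_X\otimes\omega\big)^{\otimes n}$. Convexity of $Q_{1+s}$ on one copy yields
$$Q_{1+s}(L)\le e^{2n(\epsilon\kappa+\epsilon^2b^2)}(1-\epsilon\zeta)^n\,Q_{1+s}(\rho_n).$$
By (8), the factor in front decays exponentially when $\epsilon$ is small.

(iii) Let $g(t)=\psi(t)+tR-(s-t)\gamma/2$. We have $g(s)=-E_l$, and $g'(s)>0$ by (9). Choose $t\in(0,s)$ and $\epsilon\in(0,\gamma/4)$ with $g(t)+2\epsilon<-E_l$.

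Put $\mu=\operatorname{Tr}\tau_E\ln\omega$ and $\lambda=e^{n\mu}/M_n$. Let $\Pi$ project onto the eigenvalues of $\omega_n$ in $[e^{n(\mu-\epsilon)},e^{n(\mu+\epsilon)}]$, and let $\Pi^\perp=1-\Pi$. Jensen's trace inequality gives
$$Q_{1+s}(\Pi^\perp\rho_n\Pi^\perp)\le Q_{1+s}(\rho_n)\operatorname{Tr}\tau_E^{\otimes n}\Pi^\perp .$$
The last factor decays exponentially by Hoeffding's inequality. Hence $\Pi^\perp B\Pi^\perp$ is negligible.

Split $\Pi B\Pi=C_0+N_0$ spectrally, where $C_0$ carries the eigenvalues larger than $e^{-\gamma n/2}\lambda$. For $G\ge0$ supported on $\Pi$ and $0<r\le1$, the quantities $Q_{1+r}(G)$ and $\lambda^{-r}\operatorname{Tr}G^{1+r}$ agree within a factor $e^{\epsilon n}$. Also $Q_{1+r}(\Pi B\Pi)\le Q_{1+r}(\rho_n)$. Therefore
$$\operatorname{Tr}C_0\le e^{n(s\gamma/2+\epsilon)}Q_{1+s}(\rho_n),$$
$$Q_{1+s}(N_0)\le e^{n(2\epsilon-(s-t)\gamma/2)}Q_{1+t}(\rho_n)=e^{n(g(t)+2\epsilon)+o(n)}.$$
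The first line gives the trace bound, and the second shows that $N_0$ is negligible. We conclude from (ii) and
$$\rho_n\le L+(1+\tfrac1n)\Pi B\Pi+(1+n)\Pi^\perp B\Pi^\perp .$$

(iv) For this restriction, $Q_{1+s}$ equals $Q_{1+s}(\rho_n)\,\tau_X^{\otimes n}(\mathcal A)$. The sequences with $\tau_X^{\otimes n}/p^{\otimes n}>e^{n(D(\tau_X\|p)+\beta)}$ have exponentially small $\tau_X^{\otimes n}$-probability. By (7), the remaining sequences of $\mathcal A$ contribute at most $4e^{-\beta n}$. ∎

### C. A lower bound on the light part

The next lemma limits how far the hashed light part can fall below the ideal state. It holds for every hash function.

**Lemma 3.** *Let $f$ be any hash function, and let $\Delta\ge\Lambda_P(\rho_n^f\|S)$. Let $T=\sum_z|z\rangle\langle z|\otimes T_z$ be a test with $\operatorname{Tr}\omega_nT_z\le e^{-\beta n}$ for all $z$. Put $w=\operatorname{Tr}ST$.*

*(i) For $e^{-\gamma n}\le u\le u_0$,*
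$$\operatorname{Tr}T(S-L^f)\le8u^a(uw+\Delta/u).$$

*(ii) There is a sequence $\varepsilon_n\to0$, independent of $f$, $\Delta$ and $T$, such that*
$$\operatorname{Tr}T(S-L^f)\le\varepsilon_n(w+\Delta).$$

*Proof.* Write $A=\rho_n^f$. We first show that $T$ has little weight in low degree. Since $T_z\ge0$,
$$|\operatorname{Tr}\omega_ne_I^*T_z|=\big|\operatorname{Tr}(\omega_n^{1/2}e_I^*\omega_n^{-1/2})(\omega_n^{1/2}T_z\omega_n^{1/2})\big|\le b_1^{|I|}\operatorname{Tr}\omega_nT_z .$$
There are at most $e^{nh(\kappa)}d^{2\kappa n}$ indices with $|I|<\kappa n$. By (8), their squared coefficients sum to at most $e^{-\beta n/2}\operatorname{Tr}\omega_nT_z$. The sum of all squared coefficients is $\operatorname{Tr}\omega_nT_z^2\le\operatorname{Tr}\omega_nT_z$.

Suppose that $|\chi|\le1$ on $\{0,-1\}^n$, and that $|\chi(y)|\le\delta$ at those points with $\bar y\le-\kappa$. Using (6) and averaging over $z$, we get
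$$\operatorname{Tr}S\big(\mathcal N_\chi^*(T)\big)^2\le(\delta^2+e^{-\beta n/2})\,w.\tag{10}$$

(i) Take $\chi$ from Lemma 1. By (5), $\mathcal N_\chi(A)\le(1-u^a)L^f+u^aA$. Rearranging, and putting $G=\mathcal N_\chi^*(T)-u^aT$, we obtain
$$(1-u^a)\operatorname{Tr}T(S-L^f)\le(1-\chi(0))\,w+\operatorname{Tr}G(S-A).$$
We have $\|G\|\le2u^{-1/2}$. Since $e^{-\beta n/2}\le u\le u^{2a}$, Eq. (10) for the polynomial $\chi-u^a$ gives $\operatorname{Tr}SG^2\le2u^{2a}w$. By Proposition 2(v), the right side is at most
$$u^2w+2\sqrt2\,u^a\sqrt{w\Delta}+2u^{-1/2}\Delta\le4u^a(uw+\Delta/u).$$
The claim follows because $u^a\le\frac12$.

(ii) Let $\chi_t(y)=\prod_j(1+ty_j/n)$ and $\mathcal P_t=\mathcal N_{\chi_t}$. For $0\le t\le n$, the map $\mathcal P_t$ is a channel that fixes $\omega_n$. Fix an integer $k\ge2$ and take
$$\chi=\frac{k\chi_k-\chi_{k^2}}{k-1}.$$
Uniformly on $[-1,b]^n$,
$$\chi(y)=\frac{k\xi-\xi^k}{k-1}+o(1),\qquad\xi=e^{k\bar y}.$$
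The fraction is at most $1$ by Bernoulli's inequality, and at most $2e^{-\kappa k}$ when $\bar y\le-\kappa$. For large $n$, Eq. (5) thus gives $\mathcal N_\chi(A)\le L^f+3e^{-\kappa k}A$. As $\chi(0)=1$,
$$\operatorname{Tr}T(S-L^f)\le\frac k{k-1}\operatorname{Tr}\mathcal P_k^*(T)(S-A)+\frac1{k-1}\operatorname{Tr}\mathcal P_{k^2}^*(T)(A-S)+3e^{-\kappa k}\operatorname{Tr}TA .$$

The operator $\mathcal P_k^*(T)$ is positive, and (10) holds for it with $\delta=e^{-\kappa k}$. By Proposition 2(v), the first term is at most $3e^{-\kappa k}(w+\Delta)$ for large $n$. The operator $\mathcal P_{k^2}^*(T)$ is a test whose trace against $S$ is $w$, so (3) bounds the other two terms. Altogether, for all $n$ beyond a value that depends only on $k$ and the fixed constants,
$$\operatorname{Tr}T(S-L^f)\le\Big(9e^{-\kappa k}+\frac2{k-1}\Big)(w+\Delta).$$
Since $k$ is arbitrary, the claim follows. ∎

### D. Proof of Theorem 1

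The exponent of $\Phi_n$ is given by Lemma 2(i), and it is positive by (7). In view of (1), it remains to prove, for both divergences,
$$\mathbb E\,\Lambda(\rho_n^{F_n}\|S)\le(1+o(1))\Phi_n,\qquad\min_f\Lambda(\rho_n^f\|S)\ge(1-o(1))\Phi_n.\tag{11}$$

*The "$\le$" part.* Write $F=F_n$. Take $\chi$ from Lemma 1 with $u=e^{-\gamma n}$, and put $L'=\mathcal N_\chi(\rho_n)$ and $B'=\rho_n-L'$. By (5), both are positive semidefinite, and $L'\le L+u^a\rho_n$. So $L'$ is negligible. Its marginal on $E^n$ is exactly $c_0\omega_n$, where $c_0=\chi(0)\to1$.

For $0\le t\le1$, the operator $\rho(t)=L'+tB'$ has marginal $c_t\omega_n$, where $c_t=c_0+t(1-c_0)$. Two-universality gives, for each $x\in\mathcal X^n$,
$$\mathbb E\sum_{x':F(x')=F(x)}\rho(t)_{x'}\le\rho(t)_x+c_tS.\tag{12}$$

Let $\phi(t)=\mathbb E\,\Lambda(\rho(t)^F\|c_tS)$. For $t>0$, the blocks of $\rho(t)\ge t\rho_n$ are positive definite. So $\phi$ is differentiable there, with gradients taken only on nonempty bins, and it is continuous at $0$. If $\operatorname{Tr}A=c$ and $\operatorname{Tr}S=1$, then
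$$\partial_c\Lambda_D(A\|cS)=0,\qquad\partial_c\Lambda_P(A\|cS)=\frac{\Lambda_P(A\|cS)}{2c}.$$
In both cases $\partial_c\Lambda\le\Lambda/c$. It follows that
$$\frac d{dt}\frac{\phi(t)}{c_t}\le\frac1{c_t}\,\mathbb E\operatorname{Tr}(B')^F\,\nabla\Big(\frac{\rho(t)^F}{c_t}\Big)\le\frac1{c_0}\operatorname{Tr}B'\,\nabla\Big(S+\frac{\rho(t)}{c_0}\Big)=\frac d{dt}\Phi\Big(\frac{\rho(t)}{c_0}\Big).$$
For the second inequality, we expand $(B')^F$ as a sum over $x$. We then use (12), the concavity and monotonicity of $\nabla$, and $c_t\ge c_0$. Integrating and applying Proposition 2(ii), we get
$$\phi(1)\le\phi(0)/c_0+\Phi_n/c_0^2 .$$

The first term is bounded as in [4]. For the state $\tilde L=L'/c_0$, Eq. (12) and the operator concavity and monotonicity of the logarithm give
$$\phi(0)/c_0\le\mathbb E\,D(\tilde L^F\|S)\le\operatorname{Tr}\tilde L\,\nabla_D(S+\tilde L).$$
Singular blocks are handled by adding a vanishing multiple of the identity inside the logarithm. Since $\tilde L$ is negligible, Proposition 2(iii) and Lemma 2(i) show that the right side is $o(\Phi_n)$. This proves the first inequality in (11).

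*The "$\ge$" part.* Let $f$ attain the minimum, and put $A=\rho_n^f$ and $\Delta=\Lambda(A\|S)$. By the first part, $\Delta\le2\Phi_n$ for large $n$. Take $\Pi$ and $C_0$ from Lemma 2(iii).

Call a bin $z$ *crowded* if $\operatorname{Tr}(C_0^f)_z>e^{-2\beta n}/M_n$. The fraction of crowded bins is at most $e^{2\beta n}\operatorname{Tr}C_0\le e^{-n(E_l-3\beta)}$. Let $\mathcal A$ be the set of sequences mapped to crowded bins. Applying (3) to the projection onto these bins gives $p^{\otimes n}(\mathcal A)\le4e^{-n(E_l-3\beta)}$ for large $n$.

Let $C$ be $C_0$ with the blocks in $\mathcal A$ set to zero. Since $C_0\le\Pi\rho_n\Pi$, Lemma 2(iv) shows that $C_0-C$ is negligible. Hence $\rho_n\le(1+\frac1n)C+N'$ for a negligible $N'$. Proposition 2(i), (ii) and Lemma 2(i) give
$$\Phi(C^f)\ge\Phi(C)\ge(1-o(1))\Phi_n.\tag{13}$$

Write $\nabla(S+C^f)=\int_0^\infty T_u\,du$ as in Proposition 2(iv). Convexity of $\Lambda(\cdot\|S)$ yields
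$$\Delta\ge\Phi(C^f)-\int_0^\infty\operatorname{Tr}T_u(S+C^f-A)\,du.\tag{14}$$
We split the integral at $u_n=e^{-\gamma n}$.

For $u<u_n$, Proposition 2(iv), (v) bound the integrand by $\operatorname{Tr}C+2\sqrt{\Delta\operatorname{Tr}C/u}$. This range contributes at most
$$u_n\operatorname{Tr}C+4\sqrt{\Delta\,u_n\operatorname{Tr}C}=o(\Phi_n),$$
because $u_n\operatorname{Tr}C\le e^{-n(E_l+\gamma/4)}$.

Now let $u\ge u_n$. We have $T_u=\Pi T_u\Pi$ and $C\le\Pi B\Pi$, so $\operatorname{Tr}T_uC^f\le\operatorname{Tr}T_uB^f$. The integrand is therefore at most $\operatorname{Tr}T_u(S-L^f)$. The test $T_u$ vanishes on crowded bins. On every other bin, Proposition 2(iv) gives
$$\operatorname{Tr}\omega_n(T_u)_z\le e^{-2\beta n}/u\le e^{-\beta n}.$$
Thus Lemma 3 applies to $T_u$, with $w\le4\Phi(C^f)/u^2$.

Put $J=4\Phi(C^f)+\Delta$, and fix $\eta\in(0,u_0)$. We use Lemma 3(i) on $[u_n,\eta]$, Lemma 3(ii) on $[\eta,1/\eta]$, and the trivial bound $\operatorname{Tr}T_u(S-L^f)\le w$ beyond $1/\eta$. This gives
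$$\int_{u_n}^\infty\operatorname{Tr}T_u(S-L^f)\,du\le\Big(\frac{8\eta^a}a+\frac{\varepsilon_n}{\eta^3}+\eta\Big)J .$$
As $\eta$ is arbitrary, the integral is at most $o(1)J$. Eq. (14) becomes
$$\Delta\ge(1-o(1))\Phi(C^f)-o(\Phi_n).$$
Together with (13), this proves the second inequality in (11). ∎

## IV. Single-letter prefactors

In this section we evaluate (4) in two regimes. Let $\omega=\sum_i\lambda_i|i\rangle\langle i|$. Define the random variable $W=\ln(\lambda_i/\lambda_j)$, where the pair $(i,j)$ has probability
$$e^{H_2(X|E)}\sum_x\frac{p_x^2\,|\langle i|\rho_E^x|j\rangle|^2}{\sqrt{\lambda_i\lambda_j}} .$$
This variable is symmetric and has an atom at $0$. Its variance $V$ is zero exactly when every $\rho_E^x$ commutes with $\rho_E$, which we call the *commuting case*. Put
$$g_D(y)=\frac y{4\sinh(y/2)},\qquad g_P(y)=\frac1{4\cosh(y/2)} .$$

**Theorem 3.** *Under the assumptions of Theorem 1, the following hold.*

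*(i) Let $R<R_{\rm critical}$. In the commuting case,*
$$\Phi_n^D\sim\tfrac12M_ne^{-nH_2(X|E)},\qquad\Phi_n^P\sim\tfrac14M_ne^{-nH_2(X|E)}.$$
*Otherwise,*
$$\Phi_n\sim\frac{I}{\sqrt{2\pi nV}}\,M_ne^{-nH_2(X|E)}.$$
*Here $I_D=\pi^2/2$ and $I_P=\pi/2$ if $W$ is non-lattice, while $I=\ell\sum_{j\in\mathbb Z}g(j\ell)$ if the values of $W$ generate $\ell\mathbb Z$, $\ell>0$.*

*(ii) Let $R=\hat R(s)$ with $0<s<1$, and let $\ln M_n=nR+o(\sqrt n)$. Assume that we are in the commuting case and that the eigenvalues of $\ln\rho_{XE}-1\otimes\ln\rho_E$ lie in no arithmetic progression. Then*
$$\Phi_n\sim\frac{I'}{s(1+s)\sqrt{2\pi n\psi''(s)}}\,M_n^se^{-nsH_{1+s}(X|E)},$$
*where $I_D'=\pi/\sin(\pi s)$ and $I_P'=\Gamma(1-s)\Gamma(s+\frac12)/\sqrt\pi$.*

*Proof.* We use the local limit theorem [21] in the following form. Let $W_n$ be a sum of $n$ i.i.d. centered, finitely valued variables of variance $V>0$. Let $g$ be continuous with exponential decay. In the non-lattice case, $\sqrt{2\pi nV}\,\mathbb Eg(W_n+\delta_n)\to\int g$ whenever $\delta_n=o(\sqrt n)$. If the values include $0$ and generate $\ell\mathbb Z$, then $\sqrt{2\pi nV}\,\mathbb Eg(W_n)\to\ell\sum_jg(j\ell)$.

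(i) Let $\theta(y)=y-\ln(1+y)$, and put
$$G_z^D=\sqrt{\rho_n}\,\frac1{S+z}\sqrt{\rho_n},\qquad G_z^P=\sqrt{\rho_n}\,\frac S{S^2+z^2}\sqrt{\rho_n}.$$
We claim that
$$\Phi_n^D=\int_0^\infty\operatorname{Tr}\theta(G_z^D)\,dz,\qquad\Phi_n^P=\frac2\pi\int_0^\infty\operatorname{Tr}\theta(G_z^P)\,dz.\tag{15}$$
Indeed, $\det(1+uG_z^D)=\det(S+u\rho_n+z)/\det(S+z)$, so
$$\frac d{du}\operatorname{Tr}\theta(uG_z^D)=\operatorname{Tr}\rho_n\big[(S+z)^{-1}-(S+u\rho_n+z)^{-1}\big].$$
Integrating over $z$ and using (2) proves the first identity. For the second, replace $S,\rho_n,z$ by $S^2,\sqrt S\rho_n\sqrt S,z^2$, and use $\frac2\pi\int_0^\infty(y+z^2)^{-1}dz=y^{-1/2}$.

For $0<t\le1$ and $y\ge0$, we have $|\theta(y)-y^2/2|\le y^{2+t}$. Since $G_z^P\le2G_z^D$, the pinching inequality gives, for both versions,
$$\int_0^\infty\operatorname{Tr}G_z^{2+t}\,dz\le(2v(S))^3\int_0^\infty\operatorname{Tr}\big(\mathcal E_S(\rho_n)(S+z)^{-1}\big)^{2+t}dz\le(2v(S))^3Q_{2+t}(\rho_n).$$
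Because $\psi'(1)+R<0$, this is $o(\Phi_n)$ for small $t$. We may therefore replace $\theta(y)$ by $y^2/2$ in (15). Integrating in an eigenbasis of $\omega_n$ gives
$$\Phi_n\sim M_ne^{-nH_2(X|E)}\,\mathbb Eg(W_n),$$
where $W_n$ is a sum of $n$ independent copies of $W$. Finally, $g_D(0)=\frac12$, $g_P(0)=\frac14$, $\int g_D=\pi^2/2$ and $\int g_P=\pi/2$.

(ii) We use the change of measure of Bahadur and Rao [22]. Let $\varphi_D(u)=(1+u)\ln(1+u)-u$ and $\varphi_P(u)=(\sqrt{1+u}-1)^2$. Let $U_n$ be the observable $\ln\rho_n-\ln S$ in the state $\tau_{XE}^{\otimes n}$. It is a shifted i.i.d. sum with mean $o(\sqrt n)$ and variance $n\psi''(s)$, and
$$\Phi_n=M_n^se^{n\psi(s)}\,\mathbb E\big[e^{-(1+s)U_n}\varphi(e^{U_n})\big].$$
The function inside the expectation decays exponentially because $0<s<1$. Its integral over the real line is
$$\int_0^\infty\varphi(u)u^{-2-s}\,du=\frac1{s(1+s)}\int_0^\infty\varphi''(u)u^{-s}\,du.$$
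With $\varphi_D''=(1+u)^{-1}$ and $\varphi_P''=\frac12(1+u)^{-3/2}$, the last integral equals $I'$. ∎

## V. Conclusion and discussion

For regular sources and $R_*<R<H(X|E)$, we have determined the optimal insecurity up to a factor $1+o(1)$, in relative entropy and in purified distance. Every two-universal family attains it. For these sources, $R_{\rm critical}$ is the point below which the converse of [5] ceases to be tight, while two-universal hashing remains optimal on a further interval.

Several questions remain open. Our threshold $R_*$ is not optimized and may be close to $R_{\rm critical}$, and the exponent at lower rates is not determined here. The common support is used in (5), so distinct pure conditional states and erasure sources are not covered. For noncommuting regular sources with $R_{\rm critical}\le R<H(X|E)$, Theorem 1 applies, but we have not reduced (4) to a single-letter prefactor. It would also be interesting to find a counterpart of Theorem 1 for the trace distance.

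## Appendix: Proof of Lemma 1

Put $c=\kappa/5$. Choose an integer $r$ so large that $q(y)=1-(1-y^2/b^2)^r$ is at least $0.9$ on $[-1,-c]$. Note that $q(0)=0$ and $0\le q\le1$ on $[-1,b]$.

For $k\ge2r$, form $q_k(y_1,\dots,y_k)$ from $q$ by replacing each power $y^j$ with the average of $y_{i_1}\cdots y_{i_j}$ over distinct indices. Then $q_k$ is multi-affine, $q_k(0)=0$, and $\|q_k\|_*$ does not depend on $k$. Index tuples with a repetition form a fraction $O(1/k)$ of all tuples. Hence $q_k(y)=q(\bar y)+O(1/k)$ uniformly on $[-1,b]^k$.

Let $K=2\|q_k\|_*+3$, and choose $\delta\in(0,1/20)$ with $2\delta^c\le K^{-8}$. Choose $k_0\ge2r$ such that $|q_k(y)-q(\bar y)|\le\delta$ for all $k\ge k_0$. For such $k$, the polynomial $\pi_k=\delta+(1-2\delta)q_k$ satisfies
$$0\le\pi_k\le1\ \text{ on }[-1,b]^k,\qquad\pi_k(0)=\delta,\qquad\|\pi_k\|_*+\|1-\pi_k\|_*\le K.$$
Moreover, $\pi_k(y)\ge\frac34$ at the points of the cube with $\bar y\le-c$.

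Set
$$a=\frac c{16\ln K},\qquad u_0=\min\{K^{-2},2^{-1/a}\},\qquad\gamma_0=1/k_0 .$$
Given $u\in[e^{-\gamma_0n},u_0]$, let $m=\lfloor\ln(1/u)/(2\ln K)\rfloor$. Then $1\le m\le n/k_0$ and $K^{-4m}\le u\le K^{-2m}$. Divide the $n$ variables into $m$ groups with sizes between $k_0$ and $2n/m$. Let $\pi^{(i)}$ be the polynomial $\pi_k$ in the variables of group $i$, and define
$$\chi=\sum_{J\subseteq\{1,\dots,m\},\ |J|<cm}\ \prod_{i\in J}\pi^{(i)}\prod_{i\notin J}\big(1-\pi^{(i)}\big).$$

This polynomial is multi-affine. On $[-1,b]^n$, it is the probability of fewer than $cm$ successes in independent trials with success probabilities $\pi^{(i)}$. This proves (i). Claim (iii) follows from
$$1-\chi(0)\le2^m\delta^{cm}\le K^{-8m}\le u^2,\qquad\|\chi\|_*\le K^m\le u^{-1/2}.$$

For (ii), suppose that $\bar y\le-5c$, and let $m'$ be the number of groups with mean at most $-c$. Every group mean is at least $-1$, so $\bar y\ge-2m'/m-c$. Hence $m'\ge2cm$. Each of these $m'$ trials succeeds with probability at least $\frac34$, and $cm\le m'/2$. Hoeffding's inequality gives
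$$\chi(y)\le e^{-m'/8}\le e^{-cm/4}\le u^a.\qquad∎$$
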